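\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmax}{argmax}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\EF}{\mathbb{E}_{\mathcal F}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\thc}{\theta^{\star}}
\newcommand{\thp}{\tilde\theta}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Fairness Analysis of Private Teacher Ensembles\\ Beyond Convex Students}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Private Aggregation of Teacher Ensembles (PATE), a student model is trained on public samples labeled by a noisy vote. Tran, Dinh, Beiter and Fioretto traced the disparate impact of this scheme to the distance between the private and non-private students, and bounded that distance by a weighted sum of label flipping probabilities. Their theorem requires a convex and decomposable loss.

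This paper proves bounds linear in the flipping probabilities under neither assumption, and without adding noise to the student. The role of strong convexity is taken over by the student's generalization gap. On average over the public samples and the regularization parameter, the bound on the parameters extends to a class of non-convex losses that includes standard noise-tolerant losses. For every bounded loss and every model, the expected variance of the excess loss across individuals is at most a constant times the generalization gap times the expected number of flipped labels. For $m$ public samples, VC dimension $d$ and mean flipping probability $\bar p$, this gives the rate $\min\{1,\bar p\sqrt{dm}\}$, which is shown to be optimal. For convex losses, the earlier bound is obtained with the best possible constant.
\end{abstract}

\section{Introduction}

Learning systems that handle personal records are expected both to protect those records and to treat people evenly. The two goals interact: the accuracy lost to differential privacy \cite{dwork} can fall mostly on a few groups \cite{bagdasaryan}.

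Tran, Dinh, Beiter and Fioretto \cite{tran21} studied this effect in PATE \cite{papernot}. Their main theorem compares the student $\thp$ trained on noisy votes with the student $\thc$ trained on exact votes. For binary labels and a convex loss of the \emph{decomposable} form $z(h_\theta(x))+c\,y\,h_\theta(x)$, it states that
\begin{equation}\label{eq:old}
\EE\|\thp-\thc\|\le \frac{|c|}{m\lambda}\sum_{x\in\bar D}p_x\max_\theta\|\nabla_\theta h_\theta(x)\|.
\end{equation}
Here $\bar D$ is the set of $m$ public samples, $\lambda$ is the regularization parameter, and $p_x$ is the probability that the noise changes the label of $x$.

The experiments of \cite{tran21} use neural networks, to which \eqref{eq:old} does not apply. Nor does it apply to the bounded losses designed for noisy labels \cite{ghosh,zhang}. The difficulty is that a non-convex objective may have distant minimizers that are almost tied, so that one flipped label moves the student from one to another. This paper shows that \emph{a student that generalizes can seldom be in this position}, since resampling one public point would also move it.

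The contributions are the following.
\begin{enumerate}
\item It proves \eqref{eq:old} for all differentiable convex losses and any number of classes, with half the constant, and adds a bound that accounts for cancellation among flips (Theorem~\ref{thm:main}(a)).
\item It extends \eqref{eq:old} to non-convex losses, with one extra term that vanishes in the convex case and no condition on the data distribution (Theorem~\ref{thm:main}(b)).
\item It bounds the disparity of excess losses for arbitrary students with bounded loss, even when $\lambda=0$ (Theorem~\ref{thm:main}(c)).
\item It proves matching lower bounds for the resulting rates (Theorem~\ref{thm:lower}).
\item It treats inexact training and arbitrary voting schemes (Theorem~\ref{thm:robust}), and derives a guarantee for the soft labels proposed in \cite{tran21}.
\end{enumerate}

\section{Related Work}

The later version of \cite{tran21} by Tran and Fioretto \cite{tran23} contains \eqref{eq:old} under the same assumptions, and no stronger form appears to have been published. Mangold et al.\ \cite{mangold} bound the effect of other private mechanisms on fairness, also through strong convexity. Theorem~\ref{thm:main}(a) is an elementary use of the perturbation argument of Chaudhuri et al.\ \cite{chaudhuri}. The main new results are parts (b) and (c).

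Stability of non-convex minimizers is usually obtained in one of two ways. One may assume curvature or growth of the risk around its minimizers \cite{mei,escande}. Alternatively, one may add a random perturbation to the objective, as in Suggala and Netrapalli \cite{suggala} and Block et al.\ \cite{block}. Theorem~\ref{thm:main}(c) does neither.

The closest work without such devices is that of Caponnetto and Rakhlin \cite{caponnetto}, to whom the idea that sampling fluctuations separate near-minimizers is due. They show that, over a Donsker class, the $L^2$ diameter of the set of $o(m^{-1/2})$-approximate empirical minimizers tends to zero in probability. They obtain a power rate under further entropy and strong approximation assumptions. The bounds below hold for every $m$ and need no such assumptions.

The proofs also use the classical identity between the expected generalization gap and the change of loss \emph{at a resampled point} \cite{bousquet,shalev10}. The additional step, Lemma~\ref{lem:key}, passes from the effect of a point on itself to the effect of the flipped labels on everyone else. It is a non-smooth counterpart of the Cauchy--Schwarz inequality for influence functions (see \cite{koh} for the latter), and its proof uses an envelope identity of the kind studied in \cite{milgrom}.

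\section{Preliminaries: Differential Privacy and Uniform Convergence}

A mechanism $\mathcal M$ is $(\epsilon,\delta)$-differentially private \cite{dwork} if $\Pr[\mathcal M(D)\in S]\le e^\epsilon\Pr[\mathcal M(D')\in S]+\delta$ for all events $S$ and all datasets $D,D'$ that differ in one record.

For a family of functions $\ell_\theta:\cX\to[0,1]$, let
\[
U_n=\sup_Q\ \EE_{x_1,\dots,x_n\sim Q}\ \sup_\theta\Big(\int\ell_\theta\,dQ-\frac1n\sum_{i=1}^n\ell_\theta(x_i)\Big),
\]
where $Q$ ranges over distributions on $\cX$. This quantity is non-increasing in $n$. The following standard facts are used only to specialize the general theorems. The symbol $c_0$ denotes a universal constant whose value may change.
\begin{itemize}
\item[(U1)] If $\ell_\theta(x)$ is, for each $x$, an $L$-Lipschitz function of $\ip{\theta}{x}$, with $\|\theta\|\le R$ and $\|x\|\le1$, then $U_n\le 2LR/\sqrt n$ \cite[Ch.~26]{shalev14}.
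\item[(U2)] If $\{h_\theta\}$ is a class of $\{0,1\}$-valued functions of VC dimension at most $d\ge1$, then $\EE\sup_\theta|\sum_{i\le n}\xi_ih_\theta(x_i)|\le c_0\sqrt{dn}$ for fixed $x_i$ and independent Rademacher or standard Gaussian $\xi_i$ \cite[Ch.~8]{vershynin}. By symmetrization and contraction, $U_n\le c_0\sqrt{d/n}$ whenever $\ell_\theta(x)$ is a function of $x$ and $h_\theta(x)$.
\item[(U3)] Suppose that $\|x\|\le1$ and that $\ell_\theta(x)$ is a $1$-Lipschitz function of the scalar output of a ReLU network with two hidden layers, no biases, and weight matrices of Frobenius norm at most $R$. Then $U_n\le c_0R^3/\sqrt n$ \cite{golowich}.
\end{itemize}

\section{Problem Settings and Goals}

The setting is that of \cite{tran21}. An ensemble of $k$ teachers is trained on private data and is held fixed. The public samples $\bar D=(x_1,\dots,x_m)$ are i.i.d.\ from a distribution $\Pi$ on $\cX$, and $\Pi_m$ denotes their empirical distribution. Let $\#_y(x)$ be the number of teachers voting for class $y\in[C]$ at $x$, and let $\hat y(x)$ be the plurality label.

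A student with parameter $\theta$, in a subset $\Theta$ of a Euclidean space, incurs loss $\ell(\theta;x,y)$. Write $\ell_\theta(x)=\ell(\theta;x,\hat y(x))$.

\subsection*{Privacy}
PATE releases the labels $\tilde y_i=\argmax_y\{\#_y(x_i)+Z_{iy}\}$, where the $Z_{iy}\sim\mathcal N(0,\sigma^2)$ are independent. Training the student is post-processing, so the guarantee of \cite{papernot} applies unchanged. The non-private student $\thc$ and the private student $\thp$ minimize, respectively,
\[
J_0(\theta)=\sum_{i=1}^m\ell_\theta(x_i)+m\lambda\|\theta\|^2
\qquad\text{and}\qquad
J_1(\theta)=\sum_{i=1}^m\ell(\theta;x_i,\tilde y_i)+m\lambda\|\theta\|^2 .
\]
This scaling of $\lambda$ is the one used in the proof of \eqref{eq:old}. Set $\Psi=J_1-J_0$. For $s\in[0,1]$, let $\theta_s$ minimize $J_s=J_0+s\Psi$, with $\theta_0=\thc$ and $\theta_1=\thp$. The intermediate students appear only in the analysis.

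Minima are assumed to be attained, and minimizers and suprema to be measurable. This holds for a continuous loss on a compact $\Theta$, and for the $0/1$ loss on a countable class with $\lambda=0$. Ties are broken by a fixed rule, so $\thp=\thc$ when no label is flipped.

\subsection*{Fairness}
The \emph{excess loss} that privacy imposes on an individual $x$ is
\[
\rho(x)=\ell_{\thp}(x)-\ell_{\thc}(x).
\]
Its expectation over the voting noise is the excessive risk of \cite{tran21}, up to a penalty term shared by all individuals. The goal is for $\rho$ to vary little across the population. Its variance controls all groups at once: for disjoint groups $A,B\subseteq\cX$ of positive mass and $Q\in\{\Pi,\Pi_m\}$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:groups}
\big(\EE_Q[\rho\mid A]-\EE_Q[\rho\mid B]\big)^2\le\Big(\frac1{Q(A)}+\frac1{Q(B)}\Big)\Var_Q\rho .
\end{equation}

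\section{PATE Sensitivity Analysis: Roadmap}

The analysis rests on three definitions. The first is from \cite{tran21}.

\begin{definition}[Flipping probability]
Let $p_x=\Pr[\tilde y_i\ne\hat y(x_i)\mid x_i=x]$ and $\bar p=\int p_x\,d\Pi$. Let $F=\{i:\tilde y_i\neq\hat y(x_i)\}$ and $N=|F|$, so that $\EE N=\EE\sum_{x\in\bar D}p_x=m\bar p$.
\end{definition}

For a differentiable loss, put
\[
g_x=\sup_{\theta\in\Theta,\ y}\|\nabla\ell(\theta;x,y)-\nabla\ell(\theta;x,\hat y(x))\|.
\]
For a decomposable loss with labels in $\{0,1\}$, one has $g_x=|c|\sup_\theta\|\nabla h_\theta(x)\|$. The right side of \eqref{eq:old} is then $\frac1{m\lambda}\sum_xp_xg_x$.

\begin{definition}[Convexity defect]
A differentiable loss on a convex set $\Theta$ has \emph{convexity defect} $\kappa\ge0$ if, for all $x,y$ and $\theta,\theta'\in\Theta$,
\[
\ip{\nabla\ell(\theta;x,y)-\nabla\ell(\theta';x,y)}{\theta-\theta'}\ge-\kappa\,\|\theta-\theta'\|\,|\ell(\theta;x,y)-\ell(\theta';x,y)|.
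\]
\end{definition}
The case $\kappa=0$ is exactly convexity.

Let $\EF$ denote expectation conditional on $F$ and on the flipped samples $(x_i,\tilde y_i)_{i\in F}$. Under this conditioning, the remaining samples are i.i.d.\ from $\Pi_0(dx)=(1-p_x)\Pi(dx)/(1-\bar p)$.

\begin{definition}[Generalization bound]\label{def:gen}
A number $\Gamma\ge1/m$ is a \emph{generalization bound} for the student if, for each $s\in[0,1]$ and whenever $1\le N\le m/2$,
\[
\EF\Big[\int\ell_{\theta_s}\,d\Pi_0-\frac1{m-N}\sum_{i\notin F}\ell_{\theta_s}(x_i)\Big]\le\Gamma .
\]
\end{definition}
This places no restriction on a student with loss in $[0,1]$, since one may always take
\begin{equation}\label{eq:gamma}
\Gamma=\max\{1/m,\ U_{\lceil m/2\rceil}\}.
\end{equation}
The definition involves only the students actually trained, so smaller values may be available.

\begin{theorem}\label{thm:main}
The following hold for any teachers and any number of classes.
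\begin{enumerate}
\item[(a)] Let $\Theta$ be closed and convex, let the loss be differentiable and convex, and let $\lambda>0$. For every fixed $\bar D$, with $b=\|\EE\nabla\Psi(\thc)\|$,
\[
\EE\|\thp-\thc\|\le\frac1{2m\lambda}\sum_{x\in\bar D}p_xg_x,
\qquad
\EE\|\thp-\thc\|^2\le\frac{b^2+\sum_{x\in\bar D}p_xg_x^2}{(2m\lambda)^2}.
\]
\item[(b)] Let $\Theta$ be compact and convex with $0\in\Theta$. Let the loss take values in $[0,1]$ and have convexity defect $\kappa$. Let both students use the same $\lambda$, drawn independently and uniformly from $[\lambda_0,2\lambda_0]$, where $\lambda_0>0$. Then
\[
\EE\|\thp-\thc\|\le\frac1{m\lambda_0}\,\EE\sum_{x\in\bar D}p_xg_x
+\frac{\kappa\,\Gamma}{\lambda_0}\,\EE\sum_{x\in\bar D}p_x\Big(\frac{8\kappa g_x}{\lambda_0}+14\Big).
\]
\item[(c)] Let $\Theta$ and $\lambda\ge0$ be arbitrary, and let the loss take values in $[0,1]$. For both $Q=\Pi$ and $Q=\Pi_m$,
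\[
\EE\Var_Q\rho\le22\,\Gamma\ \EE\sum_{x\in\bar D}p_x .
\]
If $\lambda=0$, then also $\EE\int\rho^2\,d\Pi\le46\,\Gamma\,\EE\sum_{x\in\bar D}p_x$.
\end{enumerate}
In (b) and (c), $\Gamma$ is any generalization bound, and expectations include the draw of $\bar D$.
\end{theorem}

The first term in (b) is the right side of \eqref{eq:old}, and the second is the price of non-convexity. Losses with values in $[0,B]$ are covered by dividing the loss and $\lambda$ by $B$.

Parts (b) and (c) follow from one deterministic inequality. Call any bounded function $w:\Theta\to\RR$ a \emph{probe}, and define
\[
e_w(s)=(J_s+w)(\theta_s)-\inf_\theta\,(J_s+w)(\theta)\ \ge0 .
\]
This is the gain from retraining after $w$ is added to the objective.

\begin{lemma}\label{lem:key}
Let $I=\Psi(\thc)-\Psi(\thp)$. Then $I\ge0$, and every probe $w$ satisfies
\[
|w(\thp)-w(\thc)|\le\Big(2I\int_0^1e_w(s)\,ds\Big)^{1/2}+\max\{e_w(0),e_w(1)\}.
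\]
\end{lemma}

The main probe exchanges one public sample for a fresh one. The left side is then the difference between the excess losses of two individuals. Since the exchange preserves the law of the objective, the expectation of $e_w(s)$ is exactly a generalization gap.

The next two sections examine the algorithm's parameters and the student's data. All proofs are in Appendix~\ref{app}.

\section{Algorithm's Parameters}

\subsection{The impact of the loss function}

For convex losses, the first bound in Theorem~\ref{thm:main}(a) is half of \eqref{eq:old}, and it cannot be improved. Take $\Theta=\RR$, labels in $\{0,1\}$, $\hat y\equiv0$ and $\ell(\theta;x,y)=y\,g_x\theta$. Then $|\thp-\thc|=\sum_{i\in F}g_{x_i}/(2m\lambda)$, so equality holds.

The second bound is stronger when flips cancel. If $b=0$, $p_x\equiv p$ and $g_x$ is constant, its square root is smaller than \eqref{eq:old} by a factor $2\sqrt{mp}$. It also repairs Corollary~2 of \cite{tran21}, which bounds the second moment by $\frac1{m\lambda^2}\sum_xp_x^2g_x^2$. In the example above with $m=1$, the second moment is $p_xg_x^2/(4\lambda^2)$, which exceeds that value when $0<p_x<1/4$.

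The following result provides non-convex losses to which part (b) applies.

\begin{proposition}\label{prop:defect}
Let $\ell=\phi\circ a$, where $a(\theta;x,y)$ is differentiable, convex and $L$-Lipschitz in $\theta$, and $\phi$ is twice continuously differentiable with $|\phi''|\le\kappa_0\phi'$ for some $\kappa_0>0$. Then $\ell$ has convexity defect $\kappa_0L$.
\end{proposition}

For linear students with $\|x\|\le1$, this covers the sigmoid loss $1/(1+e^{y\ip{\theta}{x}})$, $y=\pm1$ \cite{ghosh}, with $\kappa=1$. It also covers the rescaled generalized cross entropy $1-\mathrm{softmax}_y(\theta x)^q$, $0<q\le 1$ \cite{zhang}, with $\kappa=\sqrt2\,q$.

\begin{corollary}[Theorem~\ref{thm:main}]\label{cor:sigmoid}
Consider a linear student with the sigmoid loss and $\|x\|\le1$, in any dimension. If $\lambda$ is uniform on $[\lambda_0,2\lambda_0]$ and $0<\lambda_0\le1$, then
\[
\EE\|\thp-\thc\|\le19\,\lambda_0^{-5/2}\,\bar p\sqrt m .
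\]
\end{corollary}

\subsection{The impact of the voting scheme and of inexact training}

Theorem~\ref{thm:main} concerns independent votes and exact minimizers. The next result needs neither. In exchange, it uses the uniform quantity $U_m$ and bounds the expected standard deviation.

\begin{theorem}\label{thm:robust}
Let the functions $\ell_\theta$ take values in $[0,1]$, and set $U=\max\{U_m,m^{-1/2}\}$. Let $\hat\theta\in\Theta$ depend arbitrarily on $\bar D$ and on additional randomness, and put $\cE=J_0(\hat\theta)-J_0(\thc)$. Then
\[
\EE\sqrt{\Var_\Pi(\ell_{\hat\theta}-\ell_{\thc})}\le10\sqrt{U\,(1+\EE\cE)} .
\]
In particular, if an arbitrary scheme alters $N$ labels and $\hat\theta$ minimizes $J_1/m$ to within $\xi$, the bound holds with $\EE\cE$ replaced by $m\xi+2\,\EE N$.
\end{theorem}

\section{Student's Data Properties}

\subsection{The impact of the number of public samples}

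For an arbitrary student, the trivial bound on $\EE\Var_Q\rho$ is $\Pr[N\ge1]\le m\bar p$. It becomes vacuous as soon as one flip is expected. Theorem~\ref{thm:main}(c) multiplies this bound by the generalization gap.

\begin{corollary}[Theorem~\ref{thm:main}]\label{cor:vc}
\begin{enumerate}
\item[(a)] Let a binary student minimize the $0/1$ loss over a class of VC dimension at most $d$, with $\lambda=0$. The private and non-private students disagree on a fresh individual with probability at most $c_0\,\bar p\sqrt{dm}$.
\item[(b)] For the networks in (U3) with $R\ge1$, of any width and for any $\lambda\ge0$, $\EE\Var_\Pi\rho\le c_0R^3\,\bar p\sqrt m$.
\end{enumerate}
\end{corollary}

By \eqref{eq:groups}, both statements bound the disparity between any two groups. Unlike \eqref{eq:old}, they grow with $m$ at fixed $\bar p$. The next theorem shows that this growth is unavoidable.

\begin{theorem}\label{thm:lower}
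Let $d\ge1$, $m\ge1600\,d$ and $p\in(0,1)$. Each of the following holds for some binary PATE instance with $\bar p\le p$, in which $\sigma/k$ may be taken arbitrarily small.
\begin{enumerate}
\item[(a)] The student uses the $0/1$ loss over a class of VC dimension at most $d$, and for every $\lambda\ge0$,
\[
\EE\Var_\Pi\rho\ge\tfrac1{300}\min\{1,\ p\sqrt{dm}\}.
\]
\item[(b)] The student uses a decomposable loss on $\Theta=[-1,1]$ with values in $[0,1]$, convexity defect $1$ and $g_x\le2$, and for every $\lambda\in[0,1/16]$,
\[
\EE|\thp-\thc|\ge\tfrac1{35}\min\{1,\ p\sqrt m\}.
\]
\end{enumerate}
\end{theorem}

Part (a) matches Theorem~\ref{thm:main}(c) and Corollary~\ref{cor:vc}(a) up to a universal constant. The loss in part (b) is $1$-Lipschitz, so $\Gamma=O(m^{-1/2})$ by (U1), and part (b) matches Theorem~\ref{thm:main}(b) at $\lambda_0=1/32$. It also shows that, without convexity, \eqref{eq:old} can fail by a factor of order $\sqrt m$.

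\subsection{The impact of the diversity of the public samples}

If the population distinguishes between parameters, the parameters are stable with no regularization and no condition on curvature.

\begin{proposition}\label{prop:ident}
Let $\Theta$ be convex, and let the loss be differentiable with values in $[0,1]$. Suppose that, for some $\nu>0$ and all $\theta,\theta'\in\Theta$,
\[
\inf_{t\in\RR}\int|\ell_\theta-\ell_{\theta'}-t|\,d\Pi\ge\nu\|\theta-\theta'\|.
\]
Then, for every $\lambda\ge0$,
\[
\EE\|\thp-\thc\|\le\frac{2\Gamma}{\nu^2}\ \EE\sum_{x\in\bar D}p_x(g_x+5\nu).
\]
\end{proposition}

\section{Mitigation Solution}

The instances in Theorem~\ref{thm:lower} exploit flips that all push in one direction. The soft labels proposed and tested in \cite{tran21} have centered noise, and Theorem~\ref{thm:robust} shows that this helps.

With soft labels, the private student uses the loss $\sum_y\frac{\#_y(x_i)+Z_{iy}}{k}\,\ell(\theta;x_i,y)$ at $x_i$. Its non-private counterpart uses $\ell_\theta(x)=\sum_y\frac{\#_y(x)}k\,\ell(\theta;x,y)$. In this section, $J_0$, $J_1$ and $\rho$ are defined through these losses.

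\begin{corollary}[Theorem~\ref{thm:robust}]\label{cor:soft}
For a binary student trained with soft labels and the $0/1$ loss over a class of VC dimension at most $d$,
\[
\EE\sqrt{\Var_\Pi\rho}\le c_0\Big(\sqrt{\frac dm}+\frac{d\,\sigma}{k}\Big)^{1/2}.
\]
\end{corollary}

For fixed $d$, this tends to zero whenever $m\to\infty$ and $\sigma/k\to0$. Hard labels admit no such guarantee. By Theorem~\ref{thm:lower}(a) with $p=1/\sqrt{dm}$, their disparity can stay bounded away from zero in the same limit.

\section{Discussion}

The non-convex bounds average over the public samples, whereas \eqref{eq:old} holds for each fixed $\bar D$. This is necessary. The student in Theorem~\ref{thm:lower}(b) is a majority rule, and on a nearly balanced dataset one flip reverses it.

Theorem~\ref{thm:main}(c) concerns losses because parameters cannot be controlled in that generality. If two parameters of equal norm have the same loss on every clean label, a single flip can decide between them.

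Theorem~\ref{thm:main}(b) averages over $\lambda$, and so describes most values of $\lambda$ rather than each one. The average controls changes of loss common to all individuals, which resampling does not detect. The dependence on $\lambda_0$ is not claimed to be optimal. Finally, all results concern global minimizers, exact or approximate. Local minimizers found by gradient methods are not covered.

\section{Conclusions}

This paper extended the sensitivity bound of \cite{tran21} beyond convex and decomposable losses. The effect of private voting remains linear in the flipping probabilities, with a coefficient governed by the student's generalization gap. For classes of VC dimension $d$, the worst-case variance of the excess loss has order $\min\{1,\bar p\sqrt{dm}\}$.

\begin{thebibliography}{99}\small
\bibitem{bagdasaryan} E. Bagdasaryan, O. Poursaeed, and V. Shmatikov. Differential privacy has disparate impact on model accuracy. \emph{NeurIPS}, 2019.
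\bibitem{block} A. Block, M. Bun, R. Desai, A. Shetty, and S. Wu. Oracle-efficient differentially private learning with public data. arXiv:2402.09483, 2024.
\bibitem{bousquet} O. Bousquet and A. Elisseeff. Stability and generalization. \emph{JMLR}, 2, 2002.
\bibitem{caponnetto} A. Caponnetto and A. Rakhlin. Stability properties of empirical risk minimization over Donsker classes. \emph{JMLR}, 7, 2006.
\bibitem{chaudhuri} K. Chaudhuri, C. Monteleoni, and A. Sarwate. Differentially private empirical risk minimization. \emph{JMLR}, 12, 2011.
\bibitem{dwork} C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. \emph{TCC}, 2006.
\bibitem{escande} P. Escande. On the concentration of the minimizers of empirical risks. arXiv:2304.00809, 2023.
\bibitem{ghosh} A. Ghosh, N. Manwani, and P. S. Sastry. Making risk minimization tolerant to label noise. \emph{Neurocomputing}, 160, 2015.
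\bibitem{golowich} N. Golowich, A. Rakhlin, and O. Shamir. Size-independent sample complexity of neural networks. \emph{COLT}, 2018.
\bibitem{koh} P. W. Koh and P. Liang. Understanding black-box predictions via influence functions. \emph{ICML}, 2017.
\bibitem{mangold} P. Mangold, M. Perrot, A. Bellet, and M. Tommasi. Differential privacy has bounded impact on fairness in classification. \emph{ICML}, 2023.
\bibitem{mei} S. Mei, Y. Bai, and A. Montanari. The landscape of empirical risk for nonconvex losses. \emph{Annals of Statistics}, 46, 2018.
\bibitem{milgrom} P. Milgrom and I. Segal. Envelope theorems for arbitrary choice sets. \emph{Econometrica}, 70, 2002.
\bibitem{papernot} N. Papernot, S. Song, I. Mironov, A. Raghunathan, K. Talwar, and \'U. Erlingsson. Scalable private learning with PATE. \emph{ICLR}, 2018.
\bibitem{shalev14} S. Shalev-Shwartz and S. Ben-David. \emph{Understanding Machine Learning}. Cambridge University Press, 2014.
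\bibitem{shalev10} S. Shalev-Shwartz, O. Shamir, N. Srebro, and K. Sridharan. Learnability, stability and uniform convergence. \emph{JMLR}, 11, 2010.
\bibitem{suggala} A. S. Suggala and P. Netrapalli. Online non-convex learning: Following the perturbed leader is optimal. \emph{ALT}, 2020.
\bibitem{tran21} C. Tran, M. H. Dinh, K. Beiter, and F. Fioretto. A fairness analysis on private aggregation of teacher ensembles. arXiv:2109.08630, 2021.
\bibitem{tran23} C. Tran and F. Fioretto. On the fairness impacts of private ensembles models. \emph{IJCAI}, 2023. arXiv:2305.11807.
\bibitem{vershynin} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{zhang} Z. Zhang and M. Sabuncu. Generalized cross entropy loss for training deep neural networks with noisy labels. \emph{NeurIPS}, 2018.
\end{thebibliography}

\appendix
\section{Missing Proofs}\label{app}

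Throughout, $\Delta=\thp-\thc$ and $G=\sum_{i\in F}g_{x_i}$, so that $\EE G=\EE\sum_{x\in\bar D}p_xg_x$. Bounds involving this expectation are trivial when it is infinite, so it is assumed finite there. Four facts are used repeatedly.
\begin{itemize}
\item If $N=0$, then $\Delta=0$ and $\rho=0$.
\item If the loss lies in $[0,1]$, then $|\rho|\le1$, $|\Psi|\le N$ and $I\le2N$.
\item If $\Theta$ is convex and the loss is differentiable, then $\|\nabla\Psi\|\le G$ and $I\le G\|\Delta\|$.
\item Markov's inequality gives $\Pr[N>m/2]\le2\bar p$, and $\Gamma\ge1/m$ gives $\bar p\le\Gamma\,\EE N$.
\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Let $V(s)=J_s(\theta_s)$ and $\psi(s)=\Psi(\theta_s)$. For $s<t$, optimality of $\theta_s$ and $\theta_t$ gives
\[
(t-s)\psi(t)\le V(t)-V(s)\le(t-s)\psi(s).
\]
Hence $\psi$ is non-increasing and $I=\psi(0)-\psi(1)\ge0$. Summing over fine partitions gives $V(t)-V(s)=\int_s^t\psi(u)\,du$. By the definition of $e_w(s)$,
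\begin{equation}\label{eq:step}
w(\theta_s)-w(\theta_t)\le e_w(s)+J_s(\theta_t)-J_s(\theta_s)=e_w(s)+\int_s^t\big(\psi(u)-\psi(t)\big)\,du,
\end{equation}
where the equality uses $J_s(\theta_t)=V(t)-(t-s)\psi(t)$.

Fix $h>0$ and consider the grid $\Lambda=h(\mathbb Z+\zeta)$, with $\zeta$ uniform on $[0,1]$. Extend $\psi$ by $\psi(u)=\psi(1)$ for $u>1$, and let $u^+$ be the first grid point after $u$. Summing \eqref{eq:step} over the intervals into which $\Lambda$ cuts $[0,1]$ yields
\[
w(\theta_0)-w(\theta_1)\le e_w(0)+\sum_{s\in\Lambda\cap(0,1)}e_w(s)+\int_0^1\big(\psi(u)-\psi(u^+)\big)\,du .
\]
Average over $\zeta$. The sum has mean $h^{-1}\int_0^1e_w$. For each $u$, the distance $u^+-u$ is uniform on $[0,h]$, and for every $a>0$,
\[
\int_0^1\big(\psi(u)-\psi(u+a)\big)\,du=\int_0^a\psi-\int_1^{1+a}\psi\le aI .
\]
Therefore
\[
w(\theta_0)-w(\theta_1)\le e_w(0)+\frac1h\int_0^1e_w+\frac{hI}2 .
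\]
The infimum of the last two terms over $h>0$ is $(2I\int_0^1e_w)^{1/2}$. The reversed path $J_{1-s}=J_1+s(-\Psi)$ has the same $I$, and gives the bound on $w(\theta_1)-w(\theta_0)$ with $e_w(1)$ in place of $e_w(0)$.
\end{proof}

The proof of Theorem~\ref{thm:main} requires the following consequence.

\begin{lemma}\label{lem:swap}
Let the loss lie in $[0,1]$, and condition on flipped samples with $1\le N\le m/2$. Draw $j$ uniformly from $[m]\setminus F$ and $x'$ from $\Pi_0$, independently of each other and of everything else. Then
\[
\EF|\rho(x')-\rho(x_j)|\le H:=\sqrt{2\Gamma\,\EF I}+2\Gamma,
\qquad
\EF\big(\rho(x')-\rho(x_j)\big)^2\le16N\Gamma .
\]
\end{lemma}

\begin{proof}
Use the probe $w(\theta)=\ell_\theta(x')-\ell_\theta(x_j)$, for which $w(\thp)-w(\thc)=\rho(x')-\rho(x_j)$. The function $J_s+w$ is $J_s$ with the unflipped sample $x_j$ replaced by $x'$, so it has the same conditional law as $J_s$. Thus $\EF\inf(J_s+w)=\EF J_s(\theta_s)$, and Definition~\ref{def:gen} gives
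\[
\EF\,e_w(s)=\EF\,w(\theta_s)\le\Gamma .
\]
Lemma~\ref{lem:key} and the Cauchy--Schwarz inequality prove the first claim.

Next, $e_w(s)\le w(\theta_s)-\inf w\le2$ and $I\le2N$. Squaring the bound of Lemma~\ref{lem:key} gives
\[
\big(\rho(x')-\rho(x_j)\big)^2\le8N\int_0^1e_w+4\big(e_w(0)+e_w(1)\big).
\]
The conditional mean of the right side is at most $(8N+8)\Gamma\le16N\Gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
First-order optimality on the convex set $\Theta$ gives
\begin{equation}\label{eq:foc}
\ip{\nabla J_0(\thc)}{\Delta}\ge0\ge\ip{\nabla J_1(\thp)}{\Delta}.
\end{equation}
Since $J_1$ is $2m\lambda$-strongly convex,
\[
2m\lambda\|\Delta\|^2\le\ip{\nabla J_1(\thp)-\nabla J_1(\thc)}{\Delta}\le-\ip{\nabla\Psi(\thc)}{\Delta}.
\]
So $2m\lambda\|\Delta\|\le\|\nabla\Psi(\thc)\|\le G$, which proves the first bound. For fixed $\bar D$, the vector $\nabla\Psi(\thc)$ is a sum of independent vectors whose second moments are at most $p_{x_i}g_{x_i}^2$. Its own second moment is therefore at most $b^2+\sum_xp_xg_x^2$, which proves the second bound.
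\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $A=\frac1m\sum_{i=1}^m|\rho(x_i)|$. The convexity defect and \eqref{eq:foc} give
\[
2m\lambda\|\Delta\|^2-\kappa mA\|\Delta\|\le\ip{\nabla J_0(\thp)-\nabla J_0(\thc)}{\Delta}\le-\ip{\nabla\Psi(\thp)}{\Delta}\le G\|\Delta\|.
\]
Consequently,
\begin{equation}\label{eq:reduce}
2\lambda_0\|\Delta\|\le G/m+\kappa A .
\end{equation}
To bound $A$, condition on flipped samples with $1\le N\le m/2$. Put $\rho_0=\int\rho\,d\Pi_0$ and $\bar\rho=\frac1m\sum_i\rho(x_i)$. Since $|\rho_0-\bar\rho|\le\frac1m\sum_i|\rho(x_i)-\rho_0|$,
\begin{equation}\label{eq:split}
A\le\frac2m\sum_{i=1}^m|\rho(x_i)-\rho_0|+|\bar\rho| .
\end{equation}

\emph{The centered term.} Each flipped sample contributes at most $2$ to the sum. For the others, apply Jensen's inequality in $x'$ to the first bound of Lemma~\ref{lem:swap}. This gives
\begin{equation}\label{eq:centered}
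\EF\frac1m\sum_{i=1}^m|\rho(x_i)-\rho_0|\le H+\frac{2N}m .
\end{equation}

\emph{The mean term.} Use the probe $w(\theta)=\lambda_0\|\theta\|^2$, and write $\theta_s^\lambda$ to show the dependence on $\lambda$. Adding $w$ to $J_s$ raises $\lambda$ by $\lambda_0/m$. Since $\theta^\lambda_s$ minimizes $J_s$,
\[
e_w(s)\le w(\theta_s^\lambda)-w(\theta_s^{\lambda+\lambda_0/m}).
\]
Comparison with $\theta=0$ shows that $0\le w(\theta_s^\lambda)\le1$ for all $\lambda\ge\lambda_0$. The average over $\lambda\in[\lambda_0,2\lambda_0]$ of the right side telescopes, and is at most
\[
\frac1{\lambda_0}\int_{\lambda_0}^{\lambda_0+\lambda_0/m}w(\theta_s^\lambda)\,d\lambda\le\frac1m\le\Gamma .
\]
Thus $\EF e_w(s)\le\Gamma$, and Lemma~\ref{lem:key} gives $\EF|w(\thp)-w(\thc)|\le H$. Moreover,
\[
m\bar\rho+m\lambda\big(\|\thp\|^2-\|\thc\|^2\big)=J_0(\thp)-J_0(\thc)\in[0,I]\subseteq[0,2N].
\]
Since $\lambda\le2\lambda_0$, it follows that
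\begin{equation}\label{eq:mean}
\EF|\bar\rho|\le2H+\frac{2N}m .
\end{equation}

\emph{Conclusion.} Let $r=\EF\|\Delta\|$, which is finite because $\Theta$ is compact. Then $\EF I\le Gr$, and \eqref{eq:split}--\eqref{eq:mean} give
\[
\EF A\le4H+\frac{6N}m\le4\sqrt{2\Gamma Gr}+14N\Gamma .
\]
The final bound also holds when $N>m/2$, since then $A\le1\le14N\Gamma$. Substitute it in \eqref{eq:reduce} and use $4\kappa\sqrt{2\Gamma Gr}\le\lambda_0r+8\kappa^2\Gamma G/\lambda_0$ to obtain
\[
r\le\frac G{m\lambda_0}+\frac{8\kappa^2\Gamma G}{\lambda_0^2}+\frac{14\kappa\Gamma N}{\lambda_0}.
\]
This is trivially true when $N=0$. Taking expectations proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Consider $Q=\Pi_m$. If $1\le N\le m/2$, Jensen's inequality in $x'$ and Lemma~\ref{lem:swap} give, with $\rho_0=\int\rho\,d\Pi_0$,
\[
\EF\Var_{\Pi_m}\rho\le\EF\frac1m\sum_{i=1}^m(\rho(x_i)-\rho_0)^2\le16N\Gamma+\frac{4N}m\le20N\Gamma .
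\]
If $N>m/2$, then $\Var_{\Pi_m}\rho\le1\le20N\Gamma$. Taking expectations proves this case.

Consider $Q=\Pi$. For $1\le N\le m/2$, let $\rho_1=\frac1{m-N}\sum_{i\notin F}\rho(x_i)$. The measure $\Pi$ is the sum of $(1-\bar p)\Pi_0$ and a positive measure of mass $\bar p$. Jensen's inequality in $j$ and Lemma~\ref{lem:swap} therefore give
\begin{equation}\label{eq:pop}
\EF\Var_\Pi\rho\le\EF\int(\rho-\rho_1)^2\,d\Pi\le16N\Gamma+4\bar p .
\end{equation}
The event $N>m/2$ contributes at most $2\bar p$. Hence $\EE\Var_\Pi\rho\le16\Gamma\,\EE N+6\bar p\le22\Gamma\,\EE N$.

Finally, let $\lambda=0$. Optimality of $\thc$ gives $\sum_{i\notin F}\rho(x_i)\ge-N$, and optimality of $\thp$ gives $\sum_{i\notin F}\rho(x_i)\le N$. So $\rho_1^2\le|\rho_1|\le2N/m$ when $N\le m/2$. Using $\rho^2\le2(\rho-\rho_1)^2+2\rho_1^2$ and \eqref{eq:pop},
\[
\EE\int\rho^2\,d\Pi\le2\,(16\Gamma\,\EE N+4\bar p)+4\bar p+2\bar p\le46\,\Gamma\,\EE N. \qedhere
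\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:defect}]
Fix $x,y$, and write $a_1=a(\theta)$, $a_2=a(\theta')$ and $v=\theta-\theta'$. Then
\[
\ip{\nabla\ell(\theta)-\nabla\ell(\theta')}{v}=\phi'(a_1)\ip{\nabla a(\theta)-\nabla a(\theta')}{v}+\big(\phi'(a_1)-\phi'(a_2)\big)\ip{\nabla a(\theta')}{v}.
\]
The first term is non-negative, as $\phi'\ge0$ and $a$ is convex. Integrating $|\phi''|\le\kappa_0\phi'$ gives $|\phi'(a_1)-\phi'(a_2)|\le\kappa_0|\phi(a_1)-\phi(a_2)|$. The second term is thus at least $-\kappa_0L\|v\|\,|\ell(\theta)-\ell(\theta')|$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sigmoid}]
Comparison with $\theta=0$ places every minimizer in the ball of radius $\lambda_0^{-1/2}$, which may be taken as $\Theta$. The sigmoid is $\frac14$-Lipschitz, so $g_x\le\frac12$. By (U1) and \eqref{eq:gamma}, one may take $\Gamma=(\lambda_0m)^{-1/2}$. With $\kappa=1$, Theorem~\ref{thm:main}(b) gives
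\[
\EE\|\Delta\|\le\frac{\bar p}{2\lambda_0}+\frac{\bar p\sqrt m}{\lambda_0^{3/2}}\Big(\frac4{\lambda_0}+14\Big)\le19\,\lambda_0^{-5/2}\,\bar p\sqrt m. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:robust}]
Let $\hat\rho=\ell_{\hat\theta}-\ell_{\thc}$, $v=\sqrt{\Var_\Pi\hat\rho}$ and $a=1+\EE\cE$. If $aU\ge1$, the claim follows from $v\le1$. Otherwise $1\le a/U\le U^{-2}\le m$, and the integer $n=\lceil a/(2U)\rceil$ satisfies $a/(2U)\le n\le a/U\le m$.

Independently of $(\bar D,\hat\theta)$, draw a uniform subset $T\subseteq[m]$ of size $n$ and fresh samples $x_i'\sim\Pi$. Set
\[
w(\theta)=\sum_{i\in T}\big(\ell_\theta(x_i')-\ell_\theta(x_i)\big),\qquad Y=w(\thc)-w(\hat\theta)-\cE .
\]
Then $\max\{Y,0\}\le e_w(0)$. Since $J_0+w$ has the law of $J_0$, also $\EE e_w(0)=\EE w(\thc)$. The identity $|Y|=2\max\{Y,0\}-Y$ now gives
\begin{equation}\label{eq:Y}
\EE|Y|\le\EE w(\thc)+\EE w(\hat\theta)+\EE\cE\le2nU+\EE\cE .
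\end{equation}

For a lower bound, condition on $(\bar D,\hat\theta,T)$ and write $\EE'$ for the conditional expectation. Then $Y$ is a constant minus $\sum_{i\in T}\hat\rho(x_i')$. Let $Y'$ be a conditionally independent copy and $W=Y-Y'$. This is a sum of $n$ independent symmetric variables, each bounded by $2$ and of variance $2v^2$. With $\tau^2=2nv^2$, one has $\EE'W^2=\tau^2$ and $\EE'W^4\le3\tau^4+4\tau^2$. H\"older's inequality, $(\EE'W^2)^3\le(\EE'|W|)^2\,\EE'W^4$, gives
\[
2\,\EE'|Y|\ge\EE'|W|\ge\frac{\tau^2}{\sqrt{3\tau^2+4}}\ge\frac{\tau^2}{2\tau+2}\ge\frac{\tau-1}2 .
\]
Together with \eqref{eq:Y}, this yields $\sqrt{2n}\,\EE v\le8nU+4a$. Hence
\[
\EE v\le4\sqrt{2n}\,U+\frac{4a}{\sqrt{2n}}\le(4\sqrt2+4)\sqrt{aU}\le10\sqrt{aU}.
\]
For the last statement, $J_1(\hat\theta)\le J_1(\thc)+m\xi$ and $|\Psi|\le N$ imply $\cE\le m\xi+2N$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:vc}]
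For the binary $0/1$ loss, $\rho(x)^2$ is the indicator that the two students disagree at $x$. Apply Theorem~\ref{thm:main}(c) with \eqref{eq:gamma}, using (U2) for part (a) and (U3) for part (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The proof follows Assouad's hypercube method.

\emph{The instance.} Let $\cX=[d]\times\{\pm1\}$, with plurality label $\hat y(j,y)=y$. For $\mu\in[-1,1]^d$, let $\Pi_\mu(j,y)=(1+y\mu_j)/(2d)$. Let $\Theta\subseteq\{\pm1\}^d$ be a maximal set whose pairwise Hamming distances exceed $d/4$. By maximality, each $v\in\{\pm1\}^d$ has some $u\in\Theta$ with $\ip uv\ge d/2$.

The student $\theta$ predicts $\theta_j$ at $(j,y)$, so the class has VC dimension at most $d$. All parameters have the same norm, so $\lambda$ plays no role. Let $S_j$ be the sum of the training labels of the samples with first coordinate $j$. The trained student $\theta(S)$ maximizes $\ip\theta S$, with ties broken by a fixed order. Write $M(\mu)=\EE\,\theta(S)$ for clean labels under $\Pi_\mu$.

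\emph{A sensitive coordinate.} Let $\beta=4\sqrt{d/m}\le1/10$ and $\mu=\beta v$, where $v\in\{\pm1\}^d$. Then $\EE S=m\beta v/d$. Also $\Var S_j\le m/d$, so $\EE\|S-\EE S\|_1\le\sqrt{dm}$. Comparing $\theta(S)$ with the element $u$ above,
\[
\frac{m\beta}d\ip{M(\beta v)}v\ge\EE\ip{\theta(S)}S-\sqrt{dm}\ge\frac{m\beta}2-\sqrt{dm}=\frac{m\beta}4 .
\]
So $\ip{M(\beta v)}v\ge d/4$ for every $v$. Averaging over $v$ and over coordinates gives an index $j$, and values $\pm\beta$ for the other coordinates of $\mu$, such that $M_j$ increases by at least $1/2$ as $\mu_j$ goes from $-\beta$ to $\beta$.

Cut this interval into $L=\lceil2\beta/(dp)\rceil$ equal steps. Some step $\mu\to\mu'$ has $M_j(\mu')-M_j(\mu)\ge1/(2L)$.

\emph{The flips.} Take $\Pi=\Pi_\mu$. Suppose first that the label at $(j,-1)$ flips with probability $t=\frac{2\beta}{L(1-\mu_j)}\le\frac29$, and that no other label flips. The pair formed by the first coordinate and the noisy label then has law $\Pi_{\mu'}$, and $\bar p=\beta/(Ld)\le p/2$. Hence
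\[
\Pr[\thp\ne\thc]\ge\frac{M_j(\mu')-M_j(\mu)}2\ge\frac1{4L}\ge\frac18\min\Big\{1,\frac{dp}{2\beta}\Big\}\ge\frac1{64}\min\{1,p\sqrt{dm}\}.
\]
To realize these flips in PATE, take $k$ odd. Let the vote be won by one teacher at $(j,-1)$ and be unanimous elsewhere. Choose $\sigma$ so that $\Phi(-1/(\sqrt2\sigma))=t$, where $\Phi$ is the standard normal distribution function. The other flipping probabilities equal $\Phi(-k/(\sqrt2\sigma))$, which tends to zero as $k\to\infty$. For all large $k$, therefore, $\bar p\le p$ and
\begin{equation}\label{eq:jump}
\Pr[\thp\ne\thc]\ge\tfrac1{70}\min\{1,p\sqrt{dm}\}.
\end{equation}

\emph{Part (a).} If $\thp\ne\thc$, they differ in a fraction $\gamma>1/4$ of the coordinates. Then $\int\rho^2d\Pi=\gamma$ and $|\int\rho\,d\Pi|\le\beta\gamma$, so $\Var_\Pi\rho\ge0.99/4$. The claim follows from \eqref{eq:jump}.

\emph{Part (b).} Use the distribution and teachers constructed for $d=1$, where $\theta(S)$ is the sign of $S$. Replace the student by $\Theta=[-1,1]$ and $\ell(\theta;x,y)=1-e^{y\theta-1}$. This loss lies in $[0,1]$, has $g_x\le2$, and has convexity defect $1$ by Proposition~\ref{prop:defect}. It is decomposable with $h_\theta=\sinh\theta$, since $e^{y\theta}=\sqrt{1+h_\theta^2}+yh_\theta$.

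For $\lambda\le1/16$, the training objective has second derivative at most $m(2\lambda-e^{-2})<0$, so it is minimized at an endpoint. Its value at $1$ minus its value at $-1$ is $-(1-e^{-2})S$. With the same tie-breaking order, the student is again $\theta(S)$. Thus $\EE|\Delta|=2\Pr[\thp\ne\thc]$, and \eqref{eq:jump} applies.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ident}]
The assumption and $|\rho|\le1$ give $\|\Delta\|\le1/\nu$. For $1\le N\le m/2$, let $r=\EF\|\Delta\|$. Take $t=\rho(x_j)$ in the assumption, decompose $\Pi$ as for \eqref{eq:pop}, and apply Lemma~\ref{lem:swap}:
\[
\nu r\le H+2\bar p\le\sqrt{2\Gamma Gr}+2\Gamma+2\bar p\le\frac{\nu r}2+\frac{\Gamma G}\nu+2\Gamma+2\bar p .
\]
So $r\le2\Gamma G/\nu^2+4(\Gamma N+\bar p)/\nu$. The event $N>m/2$ contributes at most $2\bar p/\nu$. In total, $\EE\|\Delta\|\le2\Gamma\,\EE G/\nu^2+10\,\Gamma\,\EE N/\nu$, as claimed.
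\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:soft}]
The proof of the first bound in Theorem~\ref{thm:robust} uses only that the functions $\ell_\theta$ lie in $[0,1]$, so it applies to the clean soft-label loss. By (U2), $U\le c_0\sqrt{d/m}$.

Here $\Psi(\theta)=\frac1k\sum_{i,y}Z_{iy}\,\ell(\theta;x_i,y)$. Since $\thc$ is independent of the noise, $\EE\Psi(\thc)=0$. Optimality of $\thp$ and (U2) then give
\[
\EE\big[J_0(\thp)-J_0(\thc)\big]\le\EE\big[\Psi(\thc)-\Psi(\thp)\big]\le\EE\sup_\theta|\Psi(\theta)|\le c_0\,\frac\sigma k\sqrt{dm}.
\]
Substituting both estimates in Theorem~\ref{thm:robust} completes the proof.
\end{proof}

\end{document}
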